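\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\figurename}{Algorithm}
\newcommand{\algbox}[3]{\begin{figure}[tb]\centering
\fbox{\begin{minipage}{.95\textwidth}#3\end{minipage}}
\caption{#2}\label{#1}\end{figure}}

\begin{document}

\title{Shallow minors characterise exponential query speedups\\ by quantum walks on known graphs}
\author{Claude}
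\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which sparse graphs can support an exponential speedup by quantum walk, when the graph is known in advance and the transition amplitudes are supplied by an oracle. Quantum backtracking is of this form, its graph being built from the tree of all sequences of assignments. Let $G$ have maximum degree $d$, and let $h$ be the size of the largest clique that can be formed by contracting disjoint subgraphs of $G$ of radius $O(t^4\log^2 d)$. We show that the output of any $t$-step quantum walk on $G$ can be sampled classically, up to constant error, with $(dht)^{O(\log t)}$ queries. The order of this exponent is optimal. Conversely, a clique of size $h$ formed in this way lets a walk run any quantum circuit on about $\log_2 h$ qubits, and forces $h^{\Omega(1)}$ classical queries. Hence a family of known graphs of degree $\poly(n)$ admits a separation of $\poly(n)$ walk steps against $2^{n^{\Omega(1)}}$ classical queries if and only if it can host a universal quantum computer on $n^{\Omega(1)}$ qubits. In particular, there is no such separation on known bounded-degree graphs which exclude a fixed minor or are hyperbolic. For general graphs we bound only the queries made by the simulation, and not its runtime.
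\end{abstract}

\section{Introduction}

A quantum walk algorithm is usually designed in two stages. One first chooses a state space and the moves allowed in it, and then lets the input determine the amplitudes of these moves. Montanaro's quantum backtracking algorithm~\cite{montanaro} is a good example. Its states are sequences of assignments to the $n$ variables of a constraint satisfaction problem, and a move adds, removes or changes the last assignment. The constraints enter only through the amplitudes, which confine the walk to the part of the tree that classical backtracking would explore. If this part has $T$ vertices, the walk decides whether a solution exists in $O(\sqrt{Tn})$ steps.

Could different amplitudes, or a somewhat richer set of moves, make the speedup exponential? The question goes back to Farhi and Gutmann~\cite{fg}, who found trees that a quantum walk penetrates exponentially faster than a random walk, but which are easy for other classical algorithms. The exponential separations in~\cite{montanaro} concern expected runtimes, and come from a speedup which is roughly quadratic on each instance. At the other extreme, a walk which may flip any one of $n$ bits can run an arbitrary quantum circuit. Many state spaces lie between a tree and a hypercube, among them planar graphs, hyperbolic lattices, and search trees with links between neighbouring branches. Here we give one criterion which decides the question for all sparse graphs.

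We use the following model. Let $G=(V,E)$ be a finite or countable graph of maximum degree at most $d$. A \emph{$t$-step walk on $G$} consists of a start vertex $v_0$ and unitaries $U_1,\dots,U_t$ on $\ell_2(V)$ such that $\bra{u}U_j\ket{v}=0$ unless $u=v$ or $uv\in E$. Its \emph{output distribution} gives $v$ probability $|\bra{v}U_t\cdots U_1\ket{v_0}|^2$. A classical simulator knows $G$, $v_0$ and $t$, and a \emph{query} tells it one entry $\bra{u}U_j\ket{v}$. Let $R_G(t)$ be the least number of queries with which a randomised algorithm can sample the output of every such walk to within total variation distance $1/10$. A quantum computer needs only $\poly(d,t)$ queries for this task~\cite{jw}.

The steps may all be different, and may use any unknown subgraph of $G$, as they do in backtracking. Continuous-time walks whose Hamiltonian has bounded entries are also covered, with polynomial overhead: split the edges into fewer than $2d$ matchings and apply a product formula. The model does not cover problems in which there is no known sparse graph containing all possible moves, such as the welded-tree problem with random vertex names~\cite{welded}.

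\subsection{Results}

A \emph{depth-$r$ clique minor of order $h$} in $G$ is a family of $h$ disjoint sets of vertices, called branch sets, such that each induces a connected subgraph of radius at most $r$ and every two are joined by an edge. Write $\omega_r(G)$ for the largest such $h$. For every $r$, trees have $\omega_r\le2$ and planar graphs have $\omega_r\le4$. By contrast, the hypercube $\{0,1\}^{2a+1}$ has $\omega_{a+1}\ge 2^a$: for each $x\in\{0,1\}^a$, take the branch set consisting of all strings $(x,y,0)$ and $(y,x,1)$.

Our main result is that large minors of small depth are the only obstacle to classical simulation.

\begin{thm}\label{thm:upper}
Let $d,t\ge2$ and $0<\epsilon<1$, and let $G$ be a known graph of maximum degree at most $d$. Set $r=\lceil(30t^2\log_2 d/\epsilon)^2\rceil$ and $h=\omega_r(G)$. There is a classical randomised algorithm which samples the output of any $t$-step walk on $G$, to within total variation distance $\epsilon$, using $(dht/\epsilon)^{O(\log t)}$ queries. If the walker also carries $s$ qubits of workspace, on which the steps act arbitrarily, the bound becomes $(2^sdht/\epsilon)^{O(\log t)}$.
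\end{thm}

Conversely, every large minor of small depth is a real obstacle. By a \emph{gate} we mean a unitary on one qubit which may depend arbitrarily on the values of the other qubits. Hadamard gates, Toffoli gates and the usual oracle gates are examples.

\begin{thm}\label{thm:lower}
Let $r\ge1$ and $h=\omega_r(G)\ge2$.
\begin{enumerate}
\item If $q2^q\le h$, every circuit on $q$ qubits can be run as a walk on $G$ with at most $9qr$ steps per gate. That is, a fixed map from vertices to strings takes the output distribution of the walk to that of the circuit, and each matrix entry of the walk is either fixed or equal to a specified entry of a gate.
\item $R_G(t)=\Omega(h^{1/5})$ for some $t=O(r\log^2h)$.
\end{enumerate}
\end{thm}

Thus, up to polynomial changes in the number of steps and logarithmic factors, the logarithm of the classical query complexity is the number of qubits that can be stored in a shallow minor. For polynomial-length walks this gives exact equivalences.

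\begin{cor}\label{cor:dichotomy}
Let $(G_n)$ be a family of known graphs of maximum degree $\poly(n)$. The following are equivalent:
\begin{enumerate}
\item $R_{G_n}(t)\ge 2^{n^{\Omega(1)}}$ for some $t=\poly(n)$;
\item $\omega_r(G_n)\ge 2^{n^{\Omega(1)}}$ for some $r=\poly(n)$;
\item for some $q=n^{\Omega(1)}$, every circuit on $q$ qubits can be run as a walk on $G_n$, in the sense of Theorem~\ref{thm:lower}, with $\poly(n)$ steps per gate.
\end{enumerate}
Moreover, $R_{G_n}(t)\le2^{\polylog(n)}$ for every $t=\poly(n)$ if and only if $\omega_r(G_n)\le2^{\polylog(n)}$ for every $r=\poly(n)$.
\end{cor}

In this model, then, there are no special-purpose state spaces. If a set of moves yields an exponential query speedup for even one problem, the same moves suffice for general quantum computation. Finally, the logarithmic exponent in Theorem~\ref{thm:upper} is needed.

\begin{thm}\label{thm:tight}
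Let $q\ge8$ be a multiple of 4 and let $k\ge1$. There is a graph $G$ of maximum degree at most $q+3$, with $\omega_r(G)\le2^q$ for all $r$, such that $R_G(t)\ge\frac45\,2^{(q/4-1)k}$ for $t=2^k(3q+5)$.
\end{thm}

When $\log_2q\le k\le q$, this lower bound and the upper bound of Theorem~\ref{thm:upper} are both $2^{\Theta(qk)}$.

\subsection{Techniques}

The part of $G$ within reach of the walk can have exponentially many vertices. It can also have exponentially large treewidth, even when all its shallow clique minors are small, so we cannot hope to cut it along small separators. However, a quantum walk barely notices the deletion of a random set of vertices, however large, provided that each individual vertex is unlikely to be deleted. This follows from the hybrid argument of Bennett et al.~\cite{bbbv}. Graphs without large shallow clique minors have random sets of just this kind whose deletion leaves small treewidth. The construction is a weighted form of the separator argument of Plotkin, Rao and Smith~\cite{prs}. Weighted forms of that argument, and the idea of reducing treewidth by a random deletion, appear in work of Dvo\v{r}\'ak~\cite{dvorak16,dvorak18}; we include a proof of the version that we need.

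What remains is a walk on an exponentially large tree of small blocks. The amplitudes of its excursions into a subtree obey the familiar recursion for Green's functions on trees~\cite{aat}, but evaluating this recursion takes exponential time. Instead we recurse on the \emph{length} of an excursion. An excursion of length less than $2\tau$ contains, at each depth, at most one sub-excursion of length $\tau$ or more. So once the short excursions are known, the long ones satisfy linear equations. This is Newton iteration for power series~\cite{bk}. Unitarity bounds the total weight of the terms in the solution, which lets us estimate it by Monte Carlo. For this we use the classical method of splitting and Russian roulette, a relative of Knuth's estimator for backtracking trees~\cite{knuth} and of ``go with the winners''~\cite{av}. All our estimates are exactly unbiased, so the precision required does not grow from one level of the recursion to the next.

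For the converse we embed a graph of degree 3, modelling a tape with a moving head, in the minor. The hard circuits come from the Forrelation problem~\cite{aa}, in the exact form studied by Girish and Servedio~\cite{gs}. We use their construction from bent functions, and for Theorem~\ref{thm:tight} we compose it with itself in the manner of recursive Fourier sampling~\cite{bv}.

\subsection{Other prior work}

The algorithm of~\cite{montanaro} rests on a walk of Belovs~\cite{belovs}. It has been extended to early termination and game trees~\cite{ak} and to trees whose vertices have different costs~\cite{vihrovs}, in each case with a roughly quadratic speedup. Zhan, Kimmel and Hassidim~\cite{zkh} obtained a superpolynomial speedup on a tree: they evaluate certain formulae of depth $n$, under a promise, with $\poly(n)$ quantum queries, where $n^{\Omega(\log\log n)}$ classical queries are necessary.

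Exponential speedups by quantum walk were first proven for welded trees~\cite{welded}, and later for other graphs whose vertices have hidden names~\cite{gv}. Childs~\cite{childs} showed that walks on suitably designed graphs of bounded degree are universal. These results exhibit particular graphs on which walks are powerful, and Theorem~\ref{thm:lower} is an elementary result in the same spirit. The substance of our characterisation is Theorem~\ref{thm:upper}, which applies to every graph.

Several other resources are known to be necessary for exponential speedup, including entanglement in pure states~\cite{jl}, interference~\cite{stahlke} and large treewidth of the circuit~\cite{ms}. The last of these concerns a graph with one vertex per gate, and gives a cost exponential in its treewidth. Our graph has one vertex per basis state, and the cost is quasi-polynomial in the order of its shallow minors. The direct simulation, which reads all amplitudes within distance $t$ of $v_0$, is efficient only when balls in $G$ are small.

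\subsection{Organisation}

Section~\ref{sec:trees} treats trees of small blocks, and Section~\ref{sec:graphs} reduces the general case to this one, proving Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} and Corollary~\ref{cor:dichotomy} are proven in Section~\ref{sec:lower}. In Section~\ref{sec:apps} we apply the criterion to backtracking and some related state spaces, and in Section~\ref{sec:improve} we discuss its limits. The proof of Theorem~\ref{thm:tight} is in Appendix~\ref{app:tight}.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_\op$ for the operator norm. An \emph{estimate of $a$ with variance $v$} is a random vector or matrix $\hat a$ with $\E\hat a=a$ and $\E\|\hat a-a\|^2\le v$. Thus estimates are always unbiased, and averaging $N$ independent copies divides the variance by $N$. If $\psi,\psi'$ have norm at most 1, and $\mu,\mu'$ list the squared moduli of their entries, then by Cauchy--Schwarz
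\begin{equation}\label{eq:close}
\|\mu-\mu'\|_1\le2\|\psi-\psi'\|.
\end{equation}

A \emph{tree decomposition} of a graph assigns a set of vertices, called a bag, to each node of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The treewidth is the least possible size of the largest bag, minus 1. In a \emph{tree-partition}, the bags instead partition the vertices, and every edge lies within a bag or joins two adjacent bags.

\begin{thm}[Ding and Oporowski~\cite{do}]\label{thm:do}
Let $k,d\ge1$. Every finite graph with treewidth at most $k$ and maximum degree at most $d$ has a tree-partition whose bags have size at most $24kd$.
\end{thm}

\section{Quantum walks on trees of blocks}\label{sec:trees}

Throughout this section $\T$ is a finite tree with root $o$, in which each node has at most $m$ children, where $m\ge2$. We write $x\to y$ if $y$ is a child of $x$, and $\T_x$ for the subtree rooted at $x$. Deleting vertices will make our walks lose norm, so we work with contractions in place of unitaries. An \emph{operation} means reading a matrix entry, listing the children of a node, tossing a biased coin, or one step of real arithmetic (square roots included).

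\begin{prop}\label{prop:tree}
Let $M$ be a matrix with $\|M\|_\op\le1$, consisting of $m\times m$ blocks $M_{xy}$ which are indexed by nodes of $\T$ and vanish unless $x$ and $y$ are equal or adjacent. Let $e$ be a standard basis vector in the block of the root, let $t\ge2$, and let $\mu$ list the squared moduli of the entries of $M^te$. For any $0<\delta<1$, one can sample from a distribution $\pi$ with
\[ \|\pi-\mu\|_1\le3\delta+1-\|\mu\|_1 \]
using $(mt)^{O(\log t)}\delta^{-O(1)}$ operations in expectation.
\end{prop}

\subsection{Summing over a tree}

Suppose that each node $x$ carries a vector $\rho_x\in\C^D$, and each node $y\ne o$ carries a $D\times D$ matrix $\Phi_y$. For a downward path $x=y_0,y_1,\dots,y_k=u$, put $\Phi_{x,u}=\Phi_{y_1}\cdots\Phi_{y_k}$, with $\Phi_{x,x}=I$. The equations
\begin{equation}\label{eq:linear}
S_x=\rho_x+\sum_{y:\,x\to y}\Phi_yS_y
\end{equation}
have the unique solution $S_x=\sum_{u\in\T_x}\Phi_{x,u}\rho_u$. We would like to estimate $S_o$, given only estimates of the $\rho_x$ and $\Phi_y$. Algorithm~\ref{alg:sum} does this efficiently provided that, for some moderate $B\ge1$,
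\begin{equation}\label{eq:B}
\|\rho_x\|\le B\quad\text{and}\quad\sum_{u\in\T_x}\|\Phi_{x,u}\|\le B\qquad\text{for every node }x.
\end{equation}

\algbox{alg:sum}{Estimating a sum over a tree}{
A \emph{particle} is a pair $(x,W)$ of a node and a $D\times D$ matrix. Begin with the single particle $(o,I)$ and a running total of 0. Process each particle $(x,W)$ once, using fresh randomness:
\begin{enumerate}
\item Draw an estimate $\hat\rho_x$ and add $W\hat\rho_x$ to the total.
\item For each child $y$ of $x$:
\begin{enumerate}
\item Draw an estimate $\hat\Phi_y$ and set $W'=W\hat\Phi_y$.
\item Round $\|W'\|$ up or down at random to an integer $N_y$ with mean $\|W'\|$.
\item Create $N_y$ particles $(y,W'/\|W'\|)$.
\end{enumerate}
\end{enumerate}
When all particles have been processed, output the total.}

\begin{lem}\label{lem:sum}
Assume (\ref{eq:B}), and that the estimates used in Algorithm~\ref{alg:sum} have variance $\sigma^2$, where $\sigma\le1/(2mB)$. Let $\hat\Phi_{o,u}$ be the product of independent estimates along the path from $o$ to $u$.
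\begin{enumerate}
\item If $\phi$ is continuous and $\phi(\lambda W)=\lambda\phi(W)$ for all $\lambda\ge0$, then the sum of $\phi(W)$ over the particles at $u$ has expectation $\E\,\phi(\hat\Phi_{o,u})$.
\item The expected number of particles is at most $2B$.
\item $\sum_u\E\|\hat\Phi_{o,u}\hat\rho_u-\Phi_{o,u}\rho_u\|\le4m\sigma B^3$.
\item The output is an estimate of $S_o$ with variance $2mB^5$.
\end{enumerate}
\end{lem}

\begin{proof}
Part 1 is trivial at the root. A particle with matrix $W$ at the parent of $u$ creates particles at $u$ whose $\phi$-values have expected sum $\E\,\phi(W\hat\Phi_u)$. As a function of $W$ this is again continuous and homogeneous, so part 1 follows by induction on the depth of $u$.

Put $Z=\sum_u\E\|\hat\Phi_{o,u}\|$ and $Z'=\sum_u\E\|\hat\Phi_{o,u}-\Phi_{o,u}\|$, both of which are finite. Writing $y'$ for the parent of $y$, we have
\[ \hat\Phi_{o,u}-\Phi_{o,u}=\sum_y\hat\Phi_{o,y'}(\hat\Phi_y-\Phi_y)\Phi_{y,u}, \]
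where $y$ ranges over the nodes other than $o$ on the path to $u$. Take norms and expectations, and sum over $u$. By independence and (\ref{eq:B}), this gives $Z'\le m\sigma BZ\le Z/2$. Since also $Z\le B+Z'$, we get $Z\le2B$ and $Z'\le2m\sigma B^2$. Part 2 follows by taking $\phi(W)=\|W\|$ in part 1, as every particle has $\|W\|\ge1$. The sum in part 3 is at most $\sigma Z+BZ'\le4m\sigma B^3$.

For part 4, consider the total amount added by a particle $(x,W)$ and its descendants. We claim that it has mean $WS_x$, and variance at most $mB^4$ times the expected number of particles in this family. We use induction from the leaves. Given the random choices made in processing $(x,W)$, the conditional mean is
\[ W\hat\rho_x+\sum_{y:\,x\to y}N_y\frac{W\hat\Phi_y}{\|W\hat\Phi_y\|}S_y, \]
where terms with $N_y=0$ are zero. By (\ref{eq:linear}) this has expectation $WS_x$. Its terms are independent, $\|W\|_\op\le1$ and $\|S_y\|\le B^2$, so its variance is at most $\sigma^2+m(\sigma^2+1/4)B^4\le mB^4$. The families of the new particles are conditionally independent, so the law of total variance gives the claim. Part 4 now follows from part 2.
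\end{proof}

\subsection{Doubling the length of an excursion}

Let $M^{(x)}$ be the principal submatrix of $M$ on $\T_x$, which is again a contraction. For $u,v\in\T_x$ define formal power series with $m\times m$ matrix coefficients by
\[ \Gamma_x(u,v)=\sum_{k\ge0}z^k\big((M^{(x)})^k\big)_{uv},\qquad g_x=\Gamma_x(x,x). \]
Thus $\Gamma_x(u,v)$ is a sum over all trajectories from $v$ to $u$ inside $\T_x$. Splitting a trajectory at its visits to $x$ gives
\begin{equation}\label{eq:green}
g_x=(I-a_x)^{-1},\qquad a_x=zM_{xx}+z^2\sum_{y:\,x\to y}M_{xy}\,g_y\,M_{yx}.
\end{equation}
For $x\to y$ put $K_y=zM_{yx}g_x$ and $L_y=zg_xM_{xy}$. For a downward path $x=y_0,\dots,y_k=u$ put $K_{x,u}=K_{y_k}\cdots K_{y_1}$ and $L_{x,u}=L_{y_1}\cdots L_{y_k}$. Splitting a trajectory from $x$ to $u$ at its last visit to each $y_i$, and one from $u$ to $x$ at its first visit to each $y_i$, gives
\begin{equation}\label{eq:paths}
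\Gamma_x(u,x)=g_uK_{x,u},\qquad\Gamma_x(x,u)=L_{x,u}\,g_u.
\end{equation}

For a series $F=\sum_kz^kF_k$, write $|F|_\tau=\sum_{k<\tau}\|F_k\|_\op$. Multiplication by $F$ modulo $z^\tau$, on either side, has operator norm at most $|F|_\tau$ with respect to the Euclidean norm on coefficients. We have $|g_x|_\tau\le\tau$, and the following bound is what makes sampling possible.

\begin{lem}\label{lem:mass}
For every node $x$ and every $\tau\ge1$, both $\sum_{u\in\T_x}|K_{x,u}|_\tau^2$ and $\sum_{u\in\T_x}|L_{x,u}|_\tau^2$ are at most $2m^2\tau^2$.
\end{lem}

\begin{proof}
Each column of $(M^{(x)})^k$ has norm at most 1, so $\sum_v\|((M^{(x)})^k)_{vx}\|^2\le m$. By Cauchy--Schwarz, $\sum_v|\Gamma_x(v,x)|_\tau^2\le m\tau^2$. If $u\ne x$ has parent $v$, then (\ref{eq:paths}) gives $K_{x,u}=zM_{uv}\Gamma_x(v,x)$. Each $v$ has at most $m$ children, so the first sum is at most $1+m^2\tau^2$. For the second sum, use rows in place of columns.
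\end{proof}

\begin{lem}\label{lem:green}
Let $\tau\ge2$ be a power of 2. For any node $x$, an estimate of $g_x\bmod z^\tau$ with variance 1 can be drawn using $(m\tau)^{O(\log\tau)}$ operations in expectation.
\end{lem}

\begin{proof}
We know $g_x\bmod z=I$ exactly. We show how to pass from $\tau$ to $2\tau$ for any $\tau\ge1$. Let $\bar g_x$ consist of the terms of $g_x$ of degree less than $\tau$, let $\Delta_x=g_x-\bar g_x$, and let $\bar a_x$ be $a_x$ with each $g_y$ replaced by $\bar g_y$. By (\ref{eq:green}),
\[ \Delta_x=g_x\big[I-(I-a_x)\bar g_x\big]. \]
The bracket equals $(I-a_x)\Delta_x$, so it is divisible by $z^\tau$. Modulo $z^{2\tau}$, we may therefore replace the factor $g_x$ in front of it by $\bar g_x$. Substituting $a_x=\bar a_x+z^2\sum_yM_{xy}\Delta_yM_{yx}$ then gives
\begin{equation}\label{eq:newton}
\Delta_x\equiv\big(\bar g_x-\bar g_x^2+\bar g_x\bar a_x\bar g_x\big)+\sum_{y:\,x\to y}(z\bar g_xM_{xy})\,\Delta_y\,(zM_{yx}\bar g_x)\pmod{z^{2\tau}}.
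\end{equation}
Identify series modulo $z^\tau$ with vectors in $\C^D$, where $D=m^2\tau$. Let $S_x$ and $\rho_x$ list the coefficients of degrees $\tau,\dots,2\tau-1$ in $\Delta_x$ and in the first bracket of (\ref{eq:newton}) respectively. Let $\Phi_y$ be the map $F\mapsto L_yFK_y\bmod z^\tau$, which depends on $g_x$ only through $\bar g_x$. Then (\ref{eq:newton}) yields precisely the equations (\ref{eq:linear}).

The product $\Phi_{x,u}$ is the map $F\mapsto L_{x,u}FK_{x,u}\bmod z^\tau$. By Lemma~\ref{lem:mass} and Cauchy--Schwarz,
\[ \sum_{u\in\T_x}\|\Phi_{x,u}\|\le\sqrt D\sum_{u\in\T_x}|L_{x,u}|_\tau|K_{x,u}|_\tau\le2m^2\tau^2\sqrt D. \]
Since $|\bar g_v|_\tau\le\tau$ for all $v$, we also have $\|\rho_x\|\le\poly(m,\tau)$. So (\ref{eq:B}) holds with $B=\poly(m,\tau)$.

Each of $\rho_x$ and $\Phi_y$ is a sum of $O(m)$ products involving blocks of $M$ and at most three of the series $\bar g_v$. Replace each occurrence of such a series by an independent estimate with variance 1, obtained by a recursive call. By independence, this gives unbiased estimates of $\rho_x$ and $\Phi_y$ with variance $\poly(m,\tau)$. Averaging $\poly(m,\tau)$ copies reduces the variance to $1/(2mB)^2$. Lemma~\ref{lem:sum}, applied to $\T_x$, now gives an estimate of $S_x$ with variance $2mB^5$. Average enough copies of this estimate, and of the estimate of $\bar g_x$, to bring each variance down to $1/2$. Together they form an estimate of $g_x\bmod z^{2\tau}$ with variance 1.

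In expectation this uses $\poly(m,\tau)$ recursive calls and other operations. Each call uses fresh randomness, so the bounds on expected cost multiply across the logarithmically many levels.
\end{proof}

\subsection{Sampling the output}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $\tau$ be the least power of 2 exceeding $t$. Identify $\C^m$-valued series modulo $z^\tau$ with $\C^{m\tau}$, and regard $e$ as a constant series. Let $\kappa_y$ be the matrix of multiplication by $K_y$. Let $\lambda_{u,i}$ be the row vector which sends $\xi$ to the $i$th entry of the coefficient of $z^t$ in $g_u\xi$. If $o,y_1,\dots,y_k=u$ is the path to $u$, then by (\ref{eq:paths})
\[ \mu(u,i)=|\lambda_{u,i}\,\kappa_{y_k}\cdots\kappa_{y_1}e|^2. \]

We use Algorithm~\ref{alg:sum} again, now taking $\C^D$ to be the space of $m\tau\times m\tau$ matrices. On the nodes of $\T$, put $\rho_x=0$ and $\Phi_y(F)=\kappa_y^\dagger F\kappa_y$. Attach to each node $u$ new leaves $a=(u,i)$ for $i=1,\dots,m$, with $\Phi_a=I$ and $\rho_a=\lambda_a^\dagger\lambda_a$. Setting $\ell(F)=\operatorname{Re}(e^\dagger Fe)$, we have
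\[ \mu(a)=\ell(\Phi_{o,a}\rho_a),\qquad|\ell(F)|\le\|F\|. \]
Nodes of the enlarged tree have at most $2m$ children. For nodes of $\T$ we have $\|\Phi_{x,u}\|\le\sqrt D\,|K_{x,u}|_\tau^2$, so Lemma~\ref{lem:mass} gives (\ref{eq:B}) on the enlarged tree with $B=\poly(m,t)$. Each $\Phi_y$ and $\rho_a$ involves at most two factors $g_v\bmod z^\tau$, which we estimate independently by Lemma~\ref{lem:green}. By averaging we reduce the variance to $\sigma^2$, where $\sigma=\delta/(8mB^3)$.

Give each particle $(a,W)$ at a new leaf the score $\ell(W\hat\rho_a)$. By part 1 of Lemma~\ref{lem:sum}, the scores at $a$ have expected sum $\mu(a)$. Scores can be negative. However, $\mu(a)\ge0$, so parts 1 and 3 show that the negative parts of all the scores have expected sum at most
\[ \sum_a\E\|\hat\Phi_{o,a}\hat\rho_a-\Phi_{o,a}\rho_a\|\le8m\sigma B^3=\delta. \]
By part 4, the sum of all scores has mean $\|\mu\|_1$ and variance at most $4mB^5$.

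Run the algorithm $N=\lceil4mB^5/\delta^2\rceil$ times, and let $\nu(a)$ be the sum of the positive scores at $a$, divided by $N$. The bounds above give
\[ \|\E\nu-\mu\|_1\le\delta,\qquad\E\big|\|\nu\|_1-\|\mu\|_1\big|\le2\delta. \]
Output a sample from $\nu/\|\nu\|_1$, or an arbitrary outcome if $\nu=0$. In either case the distribution used is at $\ell_1$ distance $|1-\|\nu\|_1|$ from $\nu$. Hence
\[ \|\pi-\mu\|_1\le\E\big|1-\|\nu\|_1\big|+\delta\le3\delta+1-\|\mu\|_1. \]
The expected number of calls to Lemma~\ref{lem:green}, and of other operations, is $\poly(m,t,1/\delta)$.
\end{proof}

\section{From trees to general graphs}\label{sec:graphs}

We next show that a graph without large shallow clique minors can be turned into a tree of small blocks, at the price of a random deletion which is unlikely to affect any given vertex.

\begin{lem}[cf.~\cite{prs,dvorak18}]\label{lem:delete}
Let $H$ be a graph with $N$ vertices and let $0<p\le1$. Let $r\ge4\log_2^2(2N)/p$ be an integer, and suppose that $\omega_r(H)\le h$. Then there is a random set $X$ of vertices such that $\Pr[v\in X]\le p$ for every $v$, and $H-X$ always has treewidth less than $h(hr+1)$.
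\end{lem}

\begin{proof}
By the minimax theorem, it suffices to fix a probability distribution $\theta$ on the vertices and find a single set $X$ with $\theta(X)\le p$ which meets the treewidth bound. Give $v$ the cost $c(v)=1+N\theta(v)$. Every cost is then at least 1, and the total cost is $2N$. Put $\alpha=p/(2\log_2(2N))$ and $\varphi(a)=\alpha a\log_2a$, with $\varphi(0)=0$. On $\{0\}\cup[1,\infty)$, the function $\varphi$ is nondecreasing and superadditive.

\medskip\noindent\emph{Claim.} Let $A_1,\dots,A_k$, where $k\ge0$, be the branch sets of a depth-$r$ clique minor, each of size at most $hr+1$. Let $A$ be their union, and let $C$ be a set of vertices disjoint from $A$. Then there is $X\subseteq C$ with $c(X)\le\varphi(c(C))$ such that $H[A\cup(C\setminus X)]$ has a tree decomposition with bags of size at most $h(hr+1)$, one of which contains $A$.

\medskip
Taking $k=0$ and $C=V(H)$ gives $N\theta(X)\le c(X)\le\varphi(2N)=pN$, as required. We prove the claim by induction on $|C|$. Since $k\le h$, the set $A$ is small enough to be a bag, which settles the case $C=\emptyset$. If $H[C]$ is disconnected, apply the claim to each component and join the resulting decompositions through a new bag $A$. The cost bound holds by superadditivity. So assume that $H[C]$ is connected. Fix $v\in C$, and let $C_i$ be the set of vertices at distance $i$ from $v$ in $H[C]$.

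\emph{Case 1: $C_{r+1}$ is empty.} Retain only those branch sets which have a neighbour in $C$. For each of them, take a shortest path in $H[C]$ from $v$ to such a neighbour. Together with $v$, these paths form a set $A_*$ of radius at most $r$ and size at most $hr+1$, which is adjacent to every retained branch set. Apply the induction hypothesis to $C\setminus A_*$ and the clique minor formed by $A_*$ and the retained sets. Then attach a new bag $A$ to the bag which contains this minor. The result is a valid tree decomposition, because the discarded branch sets have no neighbours in $C$.

\emph{Case 2: $C_{r+1}$ is nonempty.} Write $C_{<i}$ and $C_{>i}$ for the unions of the layers before and after $C_i$. For $1\le i\le r$, both have cost at least 1. Some $i$ in this range satisfies
\[ c(C_i)\le\alpha\min\{c(C_{<i}),c(C_{>i})\}. \]
Otherwise, either $c(C_i)>\alpha\,c(C_{<i})$ for at least $r/2$ values of $i$, or $c(C_i)>\alpha\,c(C_{>i})$ for at least $r/2$ values. Adding up the layers in increasing or decreasing order respectively, we would obtain $c(C)>(1+\alpha)^{r/2}\ge2^{\alpha r/2}\ge2N$, a contradiction.

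Put $C_i$ into $X$, and apply the induction hypothesis separately to $C_{<i}$ and $C_{>i}$, with the same branch sets. There are no edges between these two sets, so their decompositions can be joined through a new bag $A$. If their costs are $a\le a'$, the total cost of the deleted vertices is at most
\[ \alpha a+\varphi(a)+\varphi(a')=\alpha\big(a\log_2(2a)+a'\log_2a'\big)\le\varphi(c(C)), \]
since $2a$, $a'$ and $a+a'$ are all at most $c(C)$.
\end{proof}

The complete simulation is Algorithm~\ref{alg:main}. Its first three steps depend only on the known graph, and so make no queries.

\algbox{alg:main}{Simulating a quantum walk on a known graph}{
{\bf Input:} A graph $G$, a vertex $v_0$, an accuracy $\epsilon$, and query access to $U_1,\dots,U_t$. Set $\delta=\epsilon/5$.
\begin{enumerate}
\item Let $H$ be the subgraph induced by the vertices within distance $t$ of $v_0$.
\item Sample $X$ from Lemma~\ref{lem:delete} with $p=\delta^2/(t+1)^2$. If $v_0\in X$, output $v_0$ and stop.
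\item Find a tree-partition of $H-X$ as in Theorem~\ref{thm:do}, and root it at the bag containing $v_0$.
\item Let $\Pi$ project onto the vertices of $H-X$. Run the algorithm of Proposition~\ref{prop:tree} on
\[ M=\sum_{j=1}^t\ket{j}\bra{j-1}\otimes\Pi U_j\Pi,\qquad e=\ket{0}\ket{v_0}. \]
Discard the first register of the sample, and output the rest.
\end{enumerate}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The graph $H$ has $N\le d^{t+1}$ vertices, so $\log_2(2N)\le2t\log_2d$. Also $1/p\le(7.5t/\epsilon)^2$. The value of $r$ in the theorem therefore meets the condition of Lemma~\ref{lem:delete}, and $\omega_r(H)\le\omega_r(G)=h$. So the bags of the tree-partition have size at most $w=24dh(hr+1)$.

Remove the edges of the tree which correspond to no edge of $H-X$, and keep the component of the root. This loses no bag that the walk can reach, and each node now has at most $wd$ children. The matrix $M$ is a contraction, and has one block of dimension at most $w(t+1)$ for each bag. After padding the blocks with zeros, Proposition~\ref{prop:tree} applies with $m=wd(t+1)$. The expected number of queries is thus $(dht/\epsilon)^{O(\log t)}$.

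For correctness, let $\psi_j=U_j\cdots U_1\ket{v_0}$, which is supported on $H$. Put $\tilde\psi_0=\Pi\psi_0$ and $\tilde\psi_j=\Pi U_j\tilde\psi_{j-1}$, so that $M^te=\ket{t}\otimes\tilde\psi_t$. We have
\[ \psi_j-\tilde\psi_j=(I-\Pi)\psi_j+\Pi U_j(\psi_{j-1}-\tilde\psi_{j-1}), \]
and hence $\|\psi_t-\tilde\psi_t\|\le\sum_{j=0}^t\|(I-\Pi)\psi_j\|$. The vectors $\psi_j$ do not depend on $X$, so $\E\|(I-\Pi)\psi_j\|^2\le p$. It follows that
\[ \E\|\psi_t-\tilde\psi_t\|\le(t+1)\sqrt p=\delta. \]

Let $\mu$ and $\tilde\mu$ list the squared moduli of $\psi_t$ and $\tilde\psi_t$. Given $X$, the distribution of our output is within $\ell_1$ distance $3\delta+1-\|\tilde\mu\|_1\le3\delta+\|\mu-\tilde\mu\|_1$ of $\tilde\mu$. This also holds when $v_0\in X$, as then $\tilde\mu=0$. Averaging over $X$ and using (\ref{eq:close}), the output is within $\ell_1$ distance $3\delta+2\,\E\|\mu-\tilde\mu\|_1\le7\delta$ of $\mu$. Finally, abort the algorithm if it makes more than $1/\delta$ times the bound on its expected number of queries. The total variation error is at most $3.5\delta+\delta<\epsilon$.

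If the walker carries $s$ qubits, starting in a basis state and measured at the end, let $\Pi$ act trivially on them. The only change is that $m$ is multiplied by $2^s$.
\end{proof}

\section{From shallow minors to exponential speedups}\label{sec:lower}

\subsection{Running a circuit inside a minor}

The \emph{tape graph}, a variant of the cube-connected cycles, has vertices $(x,i)\in\{0,1\}^q\times\{1,\dots,q\}$. It joins $(x,i)$ to $(x,i+1)$ when $i<q$, and to $(x',i)$, where $x'$ is $x$ with its $i$th bit flipped. It has $q2^q$ vertices and maximum degree at most 3. A \emph{matching step} applies a $2\times2$ unitary to each edge of a matching and fixes all other vertices.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Represent a state $\ket\psi$ of the circuit by the state $\ket\psi\ket i$ on the tape graph. Changing $i$ by 1 is a matching step, and so is applying a gate to qubit $i$. Each gate of the circuit therefore takes at most $q$ matching steps.

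Assign distinct branch sets to the vertices of the tape graph. For each of its edges, choose an edge of $G$ between the corresponding branch sets. Each branch set has a spanning tree of depth at most $r$, and contains an endpoint of at most three chosen edges. Represent the tape vertex by the median of these endpoints in the spanning tree, or by one of them if there are fewer than three. The tree paths from the representative to the endpoints have length at most $2r$, and meet only at the representative. So the edges of the tape graph become internally disjoint paths of length at most $4r+1$ between representatives.

The paths corresponding to a matching are vertex-disjoint. On each of them, use at most $4r$ swaps to carry the amplitude at one end to the vertex next to the other end. Apply the required $2\times2$ unitary, and then undo the swaps. This implements a matching step with $8r+1\le9r$ steps on $G$.
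\end{proof}

\subsection{A circuit which is hard to simulate}

The following construction is adapted from~\cite{gs}. Let $q$ be a positive multiple of 4 and let $b\in\{\pm1\}$. Choose a uniformly random subspace $Y\subseteq\mathbb F_2^q$ of dimension $q/2$. Pair the cosets of $Y$ with those of $Y^\perp$ by a uniformly random bijection, and write the pairs as $(x_c+Y,\,y_c+Y^\perp)$ for $c=1,\dots,2^{q/2}$. Choose independent uniform signs $\sigma_c$, and define
\[ f(x)=\sigma_c(-1)^{x\cdot y_c}\quad(x\in x_c+Y),\qquad f'(y)=b\,\sigma_c(-1)^{x_c\cdot(y+y_c)}\quad(y\in y_c+Y^\perp). \]
Let $\mathcal D_b$ be the distribution of $(f,f')$. Summing over each coset of $Y$ separately shows that $2^{-q/2}\sum_xf(x)(-1)^{x\cdot y}=bf'(y)$. Hence, if $O_f$ and $O_{f'}$ are the diagonal matrices of $f$ and $f'$, and $\mathsf H$ is the Hadamard transform on $q$ qubits,
\begin{equation}\label{eq:forr}
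\mathsf H\,O_{f'}\,\mathsf H\,O_f\,\mathsf H\ket{0^q}=b\ket{0^q}.
\end{equation}
We state the classical lower bound in a form which can be iterated.

\begin{lem}\label{lem:peek}
There is a procedure which answers queries to the values of a pair $(f,f')\sim\mathcal D_b$, with exactly the correct distribution, and which has the following property. For each $b$ and each classical algorithm, the probability that the procedure ever reads $b$ is at most $2^{1-q/4}$ times the expected number of queries.
\end{lem}

\begin{proof}
The procedure first samples $Y$ and the pairing. This associates an index $c$ with each position in the tables of $f$ and $f'$. Any two distinct positions have the same index with probability at most $2^{-q/2}$. For two positions in one table, this is because $Y$ and $Y^\perp$ are uniformly random subspaces; for positions in different tables, it is because the pairing is uniformly random.

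We may assume that no position is queried twice. As long as each query has a new index, the correct answer is a fresh uniform sign, and the procedure supplies one without reading $b$. At the first repeated index it reads $b$, deduces the signs $\sigma_c$ from its earlier answers, and continues according to the definition of $\mathcal D_b$.

Condition on the coins of the algorithm and on the sequence of fresh signs. This fixes the list of positions that the algorithm would query if all its answers came from that sequence. Let $j$ be the smaller of the length of this list and $j_0=2^{q/4}$. The first $j$ positions contain a repeated index with probability at most $j^2/(2j_0^2)\le1/2$. So the expected number of queries is at least $j/2$. The procedure reads $b$ with probability at most $j/j_0$: this is trivial if $j=j_0$, and follows from the same bound on repeated indices if $j<j_0$. Averaging proves the lemma.
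\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
For bounded $h$ the claim is trivial, as $G$ has an edge and so at least one query is needed. Otherwise let $q$ be the largest multiple of 4 with $(q+1)2^{q+1}\le h$, so that $2^q=\Omega(h/\log h)$. By (\ref{eq:forr}), a Hadamard test on $q+1$ qubits determines $b$ with certainty using $3q+4$ gates. By part 1, it can be run as a walk on $G$ with $t=O(r\log^2h)$ steps, each of whose entries depends on at most one value of $f$ or $f'$.

A simulator for this walk guesses a uniformly random $b$ with probability at least $9/10$. If we answer its queries by Lemma~\ref{lem:peek}, the procedure must therefore read $b$ with probability at least $4/5$. Hence $R_G(t)\ge\frac45\,2^{q/4-1}=\Omega(h^{1/5})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
For each $t=\poly(n)$, Theorem~\ref{thm:upper} gives some $r=\poly(n)$ such that
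\[ \log R_{G_n}(t)=O\big(\log n\cdot(\log\omega_r(G_n)+\log n)\big). \]
This proves that 1 implies 2, as well as the ``if'' direction of the last statement. Part 1 of Theorem~\ref{thm:lower} shows that 2 implies 3. Running the Hadamard test above, on at most $n$ of the available qubits, shows that 3 implies 1.

For the remaining direction, a branch set of radius $r$ has at most $d^{r+1}$ vertices, so $\omega_r(G_n)\le d^{r+2}+1$. The number of steps in part 2 of Theorem~\ref{thm:lower} is therefore polynomial in $n$ whenever $r$ is. So a quasi-polynomial bound on $R_{G_n}$ gives one on $\omega_r(G_n)$.
\end{proof}

\section{Consequences for backtracking and related state spaces}\label{sec:apps}

\subsection{Which moves matter}

Consider the state space of~\cite{montanaro}, which consists of sequences of at most $n$ (variable, value) pairs over a domain of constant size, and add $s$ qubits of workspace. Allow any unitary step which leaves the sequence alone, or appends, deletes or replaces its last pair. Its amplitudes may depend on the whole sequence and on the workspace, in particular through the predicate and the branching heuristic. The detection subroutine of~\cite{montanaro}, including phase estimation, is of this form with $s=O(\log t)$.

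Here no deletion is needed. Placing all the children of a sequence in one bag gives an explicit tree-partition, so Proposition~\ref{prop:tree} applies directly, with $m=O(2^snt)$. A walk of $t$ steps can thus be sampled to constant accuracy with $(2^snt)^{O(\log t)}$ operations, counting arithmetic as well as evaluations of amplitudes. With $t=\poly(n)$ and $s=n^{o(1)}$, this is $2^{n^{o(1)}}$.

Two small changes to the moves give universality instead. First, suppose that states are partial assignments and that any variable may be set or unset, regardless of order. The state graph then contains the hypercube with each edge subdivided once, and every gate is a matching step on the hypercube.

Second, suppose that the walker keeps two stacks of bits and may push or pop either. Represent the tape vertex $(x,i)$ by the stacks $x_1\dots x_i$ and $x_q\dots x_{i+1}$. Flipping $x_i$ is a pop followed by a push, and moving the head is a push followed by a pop. The intermediate states are distinct for distinct edges, so the state graph contains a subdivided tape graph. In both cases the proof of Theorem~\ref{thm:lower} gives condition 3 of Corollary~\ref{cor:dichotomy}.

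\subsection{Graphs with small shallow minors}

If $G$ excludes a fixed minor then $\omega_r(G)=O(1)$. More generally, suppose that $G$ lies in a subgraph-closed class whose $N$-vertex members have balanced separators of size $O(N^{1-\beta})$ for some $\beta>0$. Dvo\v{r}\'ak and Norin~\cite{dn} showed that its depth-$r$ minors then have average degree $\poly(r)$, so $\omega_r(G)\le\poly(r)$. For bounded degree, Theorem~\ref{thm:upper} gives $R_G(t)\le t^{O(\log t)}$ in both cases.

A natural example is search by repeated subdivision of a region, with sideways moves allowed. The \emph{box graph} in dimension $k$ has as its vertices the dyadic subcubes of $[0,1]^k$ of side at least $2^{-n}$. Each is joined to its parent, its children, and the cubes of the same size with which it shares a face. Its diameter is at most $2n$. For $k\ge3$ its last level contains a $2^n\times2^n\times2$ grid, and hence a clique minor of order $2^n$. Nevertheless, its shallow minors are small.

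The same is true of hyperbolic graphs. Fix a base vertex $o$, and write $\lambda(x)=\dist(o,x)$ and $(x|y)=\frac12(\lambda(x)+\lambda(y)-\dist(x,y))$. A connected graph is \emph{$\eta$-hyperbolic} if $(x|z)\ge\min\{(x|y),(y|z)\}-\eta$ for all $o,x,y,z$.

\begin{prop}
The box graph in dimension $k$ has $\omega_r\le2(8r+3)^k$. An $\eta$-hyperbolic graph of maximum degree $d\ge2$ has $\omega_r\le d^{\,3+2\eta\lceil\log_2(4r+1)\rceil}$. So for fixed $k$, or fixed $\eta$ and $d$, these graphs satisfy $R_G(t)\le t^{O(\log t)}$.
\end{prop}

\begin{proof}
In the box graph take $o=[0,1]^k$, so that $\lambda$ is the level. Given a depth-$r$ clique minor, choose the branch set furthest from $o$. Let $v$ be its vertex nearest to $o$, and put $l=\lambda(v)$. Any other branch set $A$ contains a vertex with $\lambda\le l$. Walk towards that vertex from $v$, first inside the branch set of $v$ and then inside $A$, and stop at the first $v'\in A$ with $\lambda(v')\le l$. This path has length at most $4r+1$, and all its vertices before $v'$ have $\lambda\ge l$. Different branch sets give different vertices $v'$, so it suffices to count the possible $v'$, including $v$ itself.

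In the box graph, each step within levels $l$ and beyond moves the level-$l$ ancestor by at most one cube. So $v'$ is one of $(8r+3)^k$ cubes at level $l$, or the parent of one of them.

In a hyperbolic graph, consecutive vertices $x,y$ of the path have $(x|y)\ge l-1$. Bisecting the path repeatedly gives $(v|v')\ge l-1-\eta\lceil\log_2(4r+1)\rceil$. So $v'$ lies in the ball of radius $2+2\eta\lceil\log_2(4r+1)\rceil$ about $v$.
\end{proof}

\section{Improving the classical simulation?}\label{sec:improve}

The two bounds $h^{\Omega(1)}$ and $(dht)^{O(\log t)}$ cannot be brought together by a better analysis in terms of $h$. On a hypercube, a simulator can read the entire walk with $\poly(h,t)$ queries, while Theorem~\ref{thm:tight} gives graphs which need $h^{\Omega(\log t)}$. Our results leave several other matters unresolved.

\begin{enumerate}
\item \emph{Runtime.} Algorithm~\ref{alg:main} decomposes an exponentially large graph before making any queries. It is efficient in arithmetic operations whenever the bags and their neighbours can be computed efficiently, but we have not shown how to compute them in general. For the same reason, Theorem~\ref{thm:upper} makes no claim about graphs which are available only through an adjacency oracle.

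\item \emph{The depth of the minors.} A walk of $t$ steps can exploit minors of depth about $t/\log^2h$, whereas our simulation requires a bound on minors of depth about $t^4$. This is harmless for Corollary~\ref{cor:dichotomy}, but it prevents us from determining the best exponent $\gamma$ in a separation of the form $t$ against $2^{t^\gamma}$.

\item \emph{Simulation with few qubits.} Our bounds suggest that $G$ is worth roughly $\log h$ qubits. A stronger form of this statement would be that every walk on $G$ can be simulated by a classical computer assisted by $\poly(\log h,\log d,\log t)$ qubits, with a number of queries quasi-polynomial in $d$ and $t$ alone. We do not know whether this holds.
\end{enumerate}

\appendix

\section{Optimality of the logarithmic exponent}\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
An instance of height 0 with value $b$ is just the sign $b$. To make an instance of height $k$ with value $b$, draw $(f,f')\sim\mathcal D_b$, and replace each of its $2^{q+1}$ signs by an independent instance of height $k-1$ with that value. Only the signs at the lowest level can be queried.

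Let $G_0$ be a single vertex, which is its root. Let $G_k$ be a hypercube $\{0,1\}^q$ with root $0^q$, in which each vertex $x$ is also joined to the roots of two new copies of $G_{k-1}$. These copies hold the instances for $f(x)$ and $f'(x)$.

We define a sequence of $t_k$ steps on $G_k$ which multiplies the basis state of the root by the value of the instance. For $k=0$ this is a single diagonal step. For $k\ge1$ we implement (\ref{eq:forr}). Each Hadamard transform takes $q$ steps on the hypercube. To apply $O_f$, swap every $x$ with the root of its first copy, run the sequence for height $k-1$ in all these copies at once, and swap back. Apply $O_{f'}$ in the same way using the second copies. Then $t_k=2t_{k-1}+3q+4$, so $t_k=2^k(3q+5)-(3q+4)$.

Let $G$ be $G_k$ with one further vertex joined to the root. Start at the root, and apply a $2\times2$ Hadamard matrix on the new edge before and after the sequence. The final position then determines $b$, and the walk has at most $2^k(3q+5)$ steps. The maximum degree of $G$ is at most $q+3$. Each 2-connected block of $G$ is a hypercube with $2^q$ vertices. A clique minor of order at least 3 is a minor of a single block, so $\omega_r(G)\le2^q$ for all $r$.

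A simulator making $Q$ queries gives an algorithm which guesses the uniformly random value of an instance of height $k$ with probability at least $9/10$, querying at most $Q$ signs. Answer its queries to each lowest-level pair $(f,f')$ using a separate copy of the procedure in Lemma~\ref{lem:peek}. This produces an algorithm for instances of height $k-1$ with the same success probability, which makes a query whenever one of the procedures reads its sign. Apply the lemma to each procedure in turn, conditioning on the instance of height $k-1$ and on the randomness of the other procedures. Summing over the procedures shows that the expected number of queries has been multiplied by at most $2^{1-q/4}$.

After $k$ such reductions, we have an algorithm which guesses a uniform sign with probability at least $9/10$, and reads it with probability at most $2^{(1-q/4)k}Q$. This probability must be at least $4/5$, which gives the claimed bound on $Q$.
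\end{proof}

\end{document}
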